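# Barcodes of Delay Embeddings Reconstruct the Time Series and Attain the Optimal Detection Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological monitoring replaces each window of a time series by a summary of its delay-embedded point cloud. We prove that, to first order, this step loses only what symmetry forces it to lose. Consider a scalar series of length $w$ whose conditional densities on the unit interval are bounded above and below. Fix any embedding dimension $L\ge2$. With probability tending to one, the Vietoris–Rips barcodes in degrees zero and one determine all but $w^{1-1/L+o(1)}$ observations exactly, together with their successors. The determination is up to one reflection, one translation, and time reversal. For Markov chains with continuous positive transition densities, persistent Betti numbers therefore retain the Kullback–Leibler rate of the raw data, minimized over reflection and reversal. The positive spectra of persistent Laplacians add nothing to this rate. A cumulative sum procedure based on persistent Betti numbers comes arbitrarily close to the first-order minimax delay of procedures that observe the raw data. The condition $L\ge2$ is sharp. For $L=1$, Betti numbers can carry bounded information while the spectra carry information proportional to $w$.

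## 1 Introduction

A change-point detector must react quickly and raise few false alarms. Under an average run length (ARL) constraint $\mathcal A$, the best worst-case delay is asymptotically $\log\mathcal A/I$. Here, $I$ is the Kullback–Leibler (KL) rate between the two regimes (Lorden, 1971; Lai, 1998). The cumulative sum (CUSUM) procedure of Page (1954) attains this delay. A detector that sees only features of the data is limited by the information in those features.

Nie and Yue (2026) proposed monitoring persistent Betti numbers and persistent Laplacian (PL) spectra of delay-embedded windows. Their optimality theorem compares procedures that observe the same features. It leaves two questions open. How much is lost in passing from the observations to the features? How much of that loss do the positive spectra repair?

One might expect a large loss. A barcode records few of the pairwise distances. It does not say which points produced them, or when those points were observed. Nie and Yue also construct exponentially many point clouds with a common barcode.

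We show that delay embedding removes almost all of this loss for noisy scalar series. Each observation occurs in $L$ delay vectors, so the cloud has only about one degree of freedom per point. For every $L\ge2$, the barcode endpoints overdetermine the series, even without labels. Theorem 1 proves that they recover all but a vanishing fraction of the observations. It needs neither stationarity nor mixing. Theorem 2 gives the exact information rate of Betti and PL features for Markov chains, and the two rates coincide. Theorem 3 gives a CUSUM procedure on Betti numbers whose first-order delay approaches the minimax delay for raw data. Proposition 1 shows that the restriction $L\ge2$ is necessary.

## 2 Related Work

***Delay embeddings and topology.*** Takens (1981) showed that delay coordinates generically embed the state space of a dynamical system. Perea and Harer (2015) analysed the persistence of sliding-window clouds of periodic signals. Garland et al. (2016) found that two delay coordinates can suffice for recovering homology. Robinson and Thiel (2007) reconstructed dynamics from time-labelled recurrences. To our knowledge, no earlier result recovers the observations of a random series from the barcode of its delay cloud.

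***Inverse problems for persistence.*** Boutin and Kemper (2004) reconstructed generic configurations from all their unlabelled distances. Gortler et al. (2019) extended this to the edge lengths of a globally rigid graph. The closest result to ours is due to Beers et al. (2024). They proved that a generic cloud is identifiable from its barcode if the graph of critical edges is globally rigid. In $\mathbb R^L$, this requires about $L$ critical edges per point, and at least $L+1$ at every point. Our argument allows leaves and uses the overlap between delay vectors instead. Reconstruction on a line from random *labelled* distances is studied by Benjamini and Tzalik (2022) and Zakharov (2026).

***Statistical limits and methods.*** Vishwanath et al. (2020) showed that densities with the same excess mass function have the same thermodynamic limits of Betti numbers. Our results concern the whole barcode rather than this limit. The proof borrows several ideas. Comparing tangent spaces at two generic solutions comes from Connelly (2005). The passage from rigidity after deletions to global rigidity is analogous to that of Tanigawa (2015). Identifying a sparse matrix from the sparsest vectors in its span is familiar from Spielman et al. (2012). Descending chains were studied by Daley and Last (2005). The relation between degree-one persistence and the relative neighbourhood graph of Toussaint (1980) is used by Koyama et al. (2023).

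## 3 Method

### 3.1 Point-Cloud Representation and Features

Let $x=(x_1,\ldots,x_w)\in\mathbb R^w$, fix $L$, and set $m=w-L+1$. We call $1,\ldots,w$ *times* and $1,\ldots,m$ *vertices*. Vertex $i$ has the *block* $[i]=\{i,\ldots,i+L-1\}$ and the delay vector
$$x_{[i]}=(x_i,\ldots,x_{i+L-1})\in\mathbb R^L.$$
The Vietoris–Rips complex at scale $\varepsilon$ consists of the vertex sets whose delay vectors have Euclidean diameter at most $\varepsilon$. Let $\mathcal B(x)$ be the pair of its barcodes in degrees 0 and 1, with real coefficients.

Given a grid $0<\varepsilon_1<\cdots<\varepsilon_K$, the persistent Betti number $\beta_q^{a,b}$ is the rank of the map on $H_q$ from scale $\varepsilon_a$ to scale $\varepsilon_b$. We compare two features with finite range:

- $B(x)$ lists $\beta_q^{a,b}$ for $q\in\{0,1\}$ and all $a\le b$.
- $\Phi(x)$ lists the full spectra of the persistent Laplacians $\mathcal L_q^{a,b}$ for all $q$ and all $a\le b$.

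We need three facts about these operators (Mémoli et al., 2022). Their spectra depend only on the isometry class of the cloud. The kernel of $\mathcal L_q^{a,b}$ has dimension $\beta_q^{a,b}$. The operator $\mathcal L_0^{a,a}$ is the graph Laplacian at scale $\varepsilon_a$.

Let $\Gamma$ be the group of order four generated by the reflection $x_t\mapsto1-x_t$ and by time reversal. All three summaries are invariant under $\Gamma$ and under adding a constant to $x$.

### 3.2 Noise Condition

Reconstruction uses one assumption, for some constant $M\ge1$.

**(N)** Each $x_t$ takes values in $[0,1]$. Its conditional density given $x_1,\ldots,x_{t-1}$ lies between $1/M$ and $M$.

For example, (N) holds for any nonlinear autoregression modulo one with additive Gaussian innovations of fixed positive variance. It also holds for a multichannel series with such density bounds on $[0,1]^d$, if the channels are interleaved into one scalar series.

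### 3.3 Monitoring Model

Let $P$ and $Q$ be stationary Markov chains of finite order on $[0,1]$. Assume that their transition densities $f_P$ and $f_Q$ are continuous and strictly positive. Such chains are ergodic and satisfy (N). Each image $gQ$, $g\in\Gamma$, is a chain of the same kind. Define
$$I(Q\|P)=\mathbb E_Q\log\frac{f_Q(x_t\mid\text{past})}{f_P(x_t\mid\text{past})},\qquad I_*=\min_{g\in\Gamma}I(gQ\|P).$$
In particular, $I_*=I(Q\|P)$ whenever $P$ is $\Gamma$-invariant.

Under $\mathbb P_{\nu,g}$, the observations follow the conditional densities of $P$ before time $\nu$ and those of $gQ$ from time $\nu$ on. We measure time in observations. The ARL of a stopping time $T$ is its mean $\mathbb E_\infty T$ when no change occurs. Its Lorden delay is
$$\bar d_g(T)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_{\nu,g}\big[(T-\nu+1)_+\mid x_1,\ldots,x_{\nu-1}\big].$$
Let $B_n$ be the Betti vector of the $n$th consecutive disjoint window. A score function $\varphi$ defines the *Betti CUSUM*
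$$S_0=0,\qquad S_n=\max\{0,S_{n-1}+\varphi(B_n)\},\qquad T_{\mathcal A}=w\inf\{n:S_n\ge\log\mathcal A\}.$$

## 4 Theory

### 4.1 Reconstruction from the Barcode

Call $x'\in\mathbb R^w$ a *$k$-rearrangement* of $x$ if there are a set $G$ of at least $w-k$ times and an injection $\sigma:G\to\{1,\ldots,w\}$ such that
$$x'_{\sigma(t)}=x_t\quad(t\in G),\qquad \sigma(t+1)=\sigma(t)+1\quad(t,t+1\in G).$$
Thus, for every $r$, all but at most $rk$ of the length-$r$ segments of $x$ reappear in $x'$.

**Theorem 1.** *Fix $L\ge2$ and $M\ge1$. There is a constant $C$ such that the following holds with probability tending to one as $w\to\infty$, uniformly over laws satisfying* (N). *Every $x'\in\mathbb R^w$ with $\mathcal B(x')=\mathcal B(x)$ is a $k$-rearrangement of $gx+b$ for some $g\in\Gamma$ and $b\in\mathbb R$, where*
$$k=w^{1-1/L}(\log w)^C.$$

The proof is given in Appendix B. No assumption is made on $x'$. The same $g$ and $b$ apply to the whole window.

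The proof studies the Jacobian of the squared barcode endpoints with respect to the observations. The series $x$ and $x'$ give two sparse matrices with the same column space. We show that every sparse vector in this space comes from moving a few observations. A counting argument then matches almost all columns of the two matrices. The matched columns identify the values and their order.

### 4.2 Information Rates

Let $I_w^B$ be the supremum, over finite grids, of the KL divergence of the law of $B(x)$ under $Q$ from its law under $P$. Define $I_w^\Phi$ in the same way.

**Theorem 2.** *For every $L\ge2$ and all $P,Q$ as in Section 3.3,*
$$\lim_{w\to\infty}\frac{I_w^B}{w}=\lim_{w\to\infty}\frac{I_w^\Phi}{w}=I_*.$$

The proof is given in Appendix C. The rate vanishes exactly when $Q=gP$ for some $g\in\Gamma$. These changes are invisible to every isometry invariant of a window cloud.

**Proposition 1.** *For $L=1$, there are independent and identically distributed sequences $P,Q$ as in Section 3.3 with*
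$$\sup_w I_w^B<\infty,\qquad \liminf_{w\to\infty}I_w^\Phi/w>0.$$

The proof is given in Appendix C. Thus, in this model, positive spectra can improve the information rate if and only if $L=1$.

### 4.3 Detection Bounds

**Theorem 3.** *Let $L\ge2$ and $I_*>0$.*

*(1) For every $\epsilon>0$, there are a window length, a finite grid, a score $\varphi$, and a constant $C_\epsilon$ such that, for all $\mathcal A>1$,*
$$\mathbb E_\infty T_{\mathcal A}\ge\mathcal A,\qquad \max_{g\in\Gamma}\bar d_g(T_{\mathcal A})\le(1+\epsilon)\frac{\log\mathcal A}{I_*}+C_\epsilon.$$

*(2) As $\mathcal A\to\infty$, every stopping time $T$ of the raw observations with $\mathbb E_\infty T\ge\mathcal A$ satisfies*
$$\max_{g\in\Gamma}\bar d_g(T)\ge\{1-o(1)\}\frac{\log\mathcal A}{I_*}.$$

The proof is given in Appendix C. Part (2) is an application of Lai's bound. When $I_*=I(Q\|P)$, the benchmark is the likelihood-ratio CUSUM that knows $Q$ and sees every observation.

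## 5 Discussion

For noisy scalar series, two delay coordinates and two homological degrees retain almost the whole window. The failure of barcodes to distinguish arbitrary point clouds therefore has no first-order statistical cost here.

These results concern information, and they provide no efficient decoder. We do not bound the grid size. The score in Theorem 3 is nonlinear and depends on $P$ and $Q$. Positive spectra may therefore still help a linear score at one scale pair, which is how Nie and Yue use them.

Several questions remain open. The proof does not cover unbounded state spaces or delay vectors built from vector-valued observations. It also recovers the order within long segments, but not the order of the segments themselves.

## References

Beers, D., Harrington, H. A., Leygonie, J., Lim, U. and Theran, L. (2024). Fibers of point cloud persistence. arXiv:2411.08201.

Benjamini, I. and Tzalik, E. (2022). Determining a points configuration from a subset of the pairwise distances. arXiv:2208.13855.

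Boutin, M. and Kemper, G. (2004). On reconstructing $n$-point configurations from the distribution of distances or areas. *Adv. Appl. Math.* 32, 709–735.

Chazal, F., de Silva, V. and Oudot, S. (2014). Persistence stability for geometric complexes. *Geom. Dedicata* 173, 193–214.

Connelly, R. (2005). Generic global rigidity. *Discrete Comput. Geom.* 33, 549–563.

Daley, D. J. and Last, G. (2005). Descending chains, the lilypond model, and mutual-nearest-neighbour matching. *Adv. Appl. Probab.* 37, 604–628.

Garland, J., Bradley, E. and Meiss, J. D. (2016). Exploring the topology of dynamical reconstructions. *Physica D* 334, 49–59.

Gortler, S. J., Theran, L. and Thurston, D. P. (2019). Generic unlabeled global rigidity. *Forum Math. Sigma* 7, e21.

Koyama, M., Mémoli, F., Robins, V. and Turner, K. (2023, revised 2026). Computation of degree-1 persistent homology on larger point-clouds using the reduced Vietoris–Rips filtration. arXiv:2307.16333.

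Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44, 2917–2929.

Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42, 1897–1908.

Mémoli, F., Wan, Z. and Wang, Y. (2022). Persistent Laplacians: properties, algorithms and implications. *SIAM J. Math. Data Sci.* 4, 858–884.

Nie, S. and Yue, Y. (2026). Online change-point detection with persistent Laplacian features. arXiv:2607.08635.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41, 100–115.

Perea, J. A. and Harer, J. (2015). Sliding windows and persistence. *Found. Comput. Math.* 15, 799–838.

Robinson, G. and Thiel, M. (2007). How much information about a dynamical system do its recurrences contain? arXiv:0706.4032.

Spielman, D. A., Wang, H. and Wright, J. (2012). Exact recovery of sparsely-used dictionaries. *Proc. 25th Conference on Learning Theory*.

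Takens, F. (1981). Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898, 366–381.

Tanigawa, S. (2015). Sufficient conditions for the global rigidity of graphs. *J. Combin. Theory Ser. B* 113, 123–140.

Toussaint, G. T. (1980). The relative neighbourhood graph of a finite planar set. *Pattern Recognition* 12, 261–268.

Vishwanath, S., Fukumizu, K., Kuriki, S. and Sriperumbudur, B. (2020). Statistical invariance of Betti numbers in the thermodynamic regime. arXiv:2001.00220v1.

Zakharov, G. (2026). Sharp threshold for reconstructing points on the line. arXiv:2604.09176.

## Appendix A. Auxiliary Theoretical Results

Assume (N) and $L\ge2$, and let $m$ be large. Set
$$\lambda=\lceil\log m\rceil,\qquad \mu=m^{1-1/L},\qquad D_{ij}(x)=\sum_{l=0}^{L-1}(x_{i+l}-x_{j+l})^2.$$
Constants $c,C>0$ depend only on $L$, $M$, and the fixed parameters of a statement. We write $\tilde O(a)$ for a quantity bounded by $a\lambda^C$. The abbreviation *whp* means with probability tending to one, uniformly under (N). Each statement is used for finitely many parameter values.

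A vector is *generic* if its differences $x_t-x_1$, $t\ge2$, are algebraically independent over $\mathbb Q$. The random series is generic almost surely. For a generic real vector, the numbers $D_{ij}$ are positive and distinct.

### A.1 The Graph Recorded by the Barcode

The *relative neighbourhood graph* $E=E(x)$ joins $i$ and $j$ when no vertex $k$ satisfies $\max\{D_{ik},D_{jk}\}<D_{ij}$.

**Lemma 1.** *For generic real $x$, the graph $E$ is connected and triangle-free, with degrees at most a constant $\kappa=\kappa(L)$. Its edge lengths are exactly the finite degree-0 deaths and the degree-1 births in $\mathcal B(x)$.*

***Proof.*** The graph contains the minimal spanning tree. If $ij,ik\in E$, then $jk$ is the longest side of the triangle. Hence $jk\notin E$, and the angle at $i$ exceeds $\pi/3$. This bounds the degrees.

An edge of $E$ enters the filtration without a triangle. It therefore merges two components or creates a degree-1 class. Any other pair enters with a triangle whose other sides are older. In that case, the components are unchanged and every 1-cycle is homologous to an older one. ∎

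**Lemma 2.** *Let $J$ be a fixed set of vertices. For $i\in J$, let $U_i\subseteq[0,1]^L$ be determined by $x_1,\ldots,x_{i-1}$. Let $H$ count the $i\in J$ with $x_{[i]}\in U_i$. If every $U_i$ has volume at most $v$, then $\mathbb P(H>Cv|J|)\le Le^{-v|J|}$. If every $U_i$ has volume at least $v$, then $\mathbb P(H\le cv|J|)\le e^{-cv|J|}$.*

***Proof.*** The conditional density of $x_{[i]}$ lies between $M^{-L}$ and $M^L$. Within a residue class modulo $L$, each block ends before the next begins. The count in that class is therefore stochastically bounded by a binomial variable in the required direction. Apply Chernoff's bound to every class for the upper bound, and to the largest class for the lower bound. ∎

Partition $[0,1]^L$ into congruent cubic *cells* of side $h\asymp\lambda^2m^{-1/L}$. Lemma 2 and union bounds give the following properties whp.

**(A1)** Every cell contains between $c\lambda^{2L}$ and $C\lambda^{2L}$ points.

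**(A2)** Let $q\ge1$, and let $J$ be a union of $q$ disjoint intervals of $\lambda^2$ vertices. Let $U$ be the complement of at most $q$ cells. If $U$ has volume at least $1/3$, then $x_{[i]}\in U$ for some $i\in J$.

For (A2), there are at most $(m+1)^{2q}$ choices, each with failure probability at most $e^{-cq\lambda^2}$.

### A.2 Coincidences Between Time and Space

Distinct vertices $i,j$ have a *time link of level $n$* if $|i-j|\le\lambda^n$. They have a *space link of level $n$* if $\|x_{[i]}-x_{[j]}\|\le\lambda^nm^{-1/L}$. Let $\mathcal N_n(A)$ be the set of vertices reached from $A$ by at most $n$ links of level $n$. By (A1), its size is $\tilde O(|A|)$.

A *pattern* is a set of vertices together with some links between them. Suppose it has $N$ vertices, $a$ *time classes*, and $b$ *space classes*. These classes are the components formed by links of one kind. The *incidence graph* has the classes as nodes. Each vertex of the pattern is an edge joining its two classes.

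The *excess* of a connected pattern is $N-a-b+1$, the cycle rank of its incidence graph. Attaching a new vertex by one link leaves $N-a-b$ unchanged. Adding a link that merges two classes increases it by one. In particular, enlarging a connected pattern to another connected pattern cannot decrease the excess.

A vertex is *$n$-regular* if every connected pattern of size and level at most $n$ that contains it has excess zero and avoids the vertices $1$ and $m$.

**Lemma 3.** *For each $n$, there is $n'$ such that the following hold whp.*

*(a) Every connected pattern of size and level at most $n$ has excess at most $L$.*

*(b) All but $\tilde O(\mu)$ vertices are $n$-regular.*

*(c) If $v$ is $n'$-regular, then all vertices of $\mathcal N_n(v)$ are $n$-regular. Moreover, the incidence graph of $\mathcal N_n(v)$, with all its links of level $n$, is a tree.*

***Proof.*** We show that the expected number of connected patterns of size and level at most $n$, with excess at least $\gamma$, is $\tilde O(m^{1-\gamma/L})$. We may include all available time links. Distinct time classes then have disjoint blocks. There are $\tilde O(m^a)$ candidate patterns with $a$ time classes.

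Let $\mathcal T$ be the union of the blocks. For each space link $ij$, join $i+l$ to $j+l$ for $0\le l<L$. Suppose the resulting graph on $\mathcal T$ has $q$ components. The density of $(x_t)_{t\in\mathcal T}$ is at most $M^{|\mathcal T|}$. Integrating along a spanning forest bounds the probability of the space links by $\tilde O(m^{-(|\mathcal T|-q)/L})$.

There are $N-a$ pairs $i<i'$ of successive vertices within time classes. Give each pair the weight $\min\{i'-i,L\}\ge1$. Then $|\mathcal T|$ equals $La$ plus the total weight. Choose $b-1$ pairs that connect the space classes in a tree. The first space class accounts for at most $L$ components. Each further class adds at most the weight of the pair that attaches it. At least $\gamma$ pairs are unused, so
$$|\mathcal T|-q\ge L(a-1)+\gamma.$$
This proves the expectation bound. Markov's inequality gives (a). It also gives (b), since $\mathcal N_n(\{1,m\})$ has size $\tilde O(1)$.

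For the first claim in (c), attach a path to $v$ to any offending pattern. For the second, every edge of the incidence graph is within $n$ steps of the edge $v$. If this graph has a cycle, breadth-first search gives a connected subgraph of size $O(n)$ containing $v$ and a cycle. Since $|\mathcal N_n(v)|=\tilde O(1)$, any two vertices in one class have a direct link of bounded level. The subgraph is thus the incidence graph of a pattern of bounded size and level with positive excess. This contradicts $n'$-regularity for large $n'$. ∎

### A.3 Connectivity and Cycles

**Lemma 4.** *For each $n$, there is $n'$ such that the following hold whp.*

*(a) Every edge of $E$ is a space link of level 3.*

*(b) Points in equal or adjacent cells are joined by an $E$-path that stays within distance $\tilde O(h)$ of them.*

*(c) Every set $A$ of at most $\lambda^n$ vertices lies in a set $A^*$ such that $E-A^*$ is connected. Each vertex of $A^*\setminus A$ has a space link of level $n'$ to $A$.*

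***Proof.*** Put $\rho=2\sqrt L\,h$. If two points are more than $\rho$ apart, any point in the cell of their midpoint is closer to both. This proves (a).

***Descending paths.*** Call a sequence of distinct vertices *descending* if its successive distances decrease and are at most $\rho$. Start with a pair at distance at most $\rho$. Repeatedly replace a non-edge $ij$ by two shorter pairs $ik,kj$. This ends in an $E$-walk. By induction and loop erasure, each vertex of the walk is reached from the original pair by a descending path.

Set $\ell=\lambda^{2L+1}$. The expected number of descending paths with $\ell$ steps and disjoint blocks is at most
$$m^{\ell+1}M^{L(\ell+1)}(2\rho)^{L\ell}/\ell!\le mM^L(C/\lambda)^\ell\to0.$$
Now consider any descending path with $\lambda\ell$ steps. Its vertices are pairwise space-linked at a bounded level. At most $2L$ of their blocks overlap another block of the path. Otherwise, a forest of $L+1$ time links gives a pattern of bounded size and excess $L+1$. The path therefore contains an $\ell$-step subpath with disjoint blocks. So whp no such path exists, which proves (b).

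***Deleting vertices.*** Mark the cells within distance $\tilde O(h)$ of the points of $A$, so that the paths in (b) between unmarked cells avoid $A$. The number $K_0$ of marked cells is $\tilde O(1)$. A *slab* consists of all cells with one prescribed coordinate index. There are entirely unmarked slabs in every direction. Their union is connected because $L\ge2$.

A cell more than $K_0$ steps from every marked cell reaches such a slab by at most $K_0$ steps in one direction. Let $A^*$ be the complement of the component of $E-A$ containing the points in the unmarked slabs. ∎

**Lemma 5.** *For each $n\ge1$, the following holds whp. Let $J_0,J$ be intervals of vertices with $|J_0|\ge\lambda^{3n+6}$ and $|J|\ge m\lambda^{-n}$. Then $E$ contains a four-cycle with one vertex in $J_0$ and the other three in $J$. All four vertices are multiples of $L$.*

***Proof.*** Shrink $J_0$ to length $\lambda^{3n+6}$. Choose three disjoint intervals in $J\setminus J_0$ of length $\asymp m\lambda^{-n}$. List the four intervals in time order as $J_1,\ldots,J_4$.

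Partition the cube into congruent cubic boxes of volume $v\asymp1/(m\lambda)$. Keep those that are products of $L$ different grid intervals. There are $\asymp m\lambda$ of them. Two points in one such box have disjoint blocks.

In each box, place a centred square whose side is one tenth of the box side. Put a ball at each corner, with radius one thousandth of the box side. If each ball contains one point and the box contains no others, these points form a four-cycle of $E$.

***Filled boxes.*** Call a box *$k$-filled* if, for each $j\le k$, its $j$th ball contains a point whose vertex is a multiple of $L$ in $J_j$. Apply Lemma 2 to these vertices in $J_k$. The target set consists of the $k$th balls of boxes that are $(k-1)$-filled and not yet $k$-filled.

Suppose at least $b_{k-1}$ boxes are $(k-1)$-filled. Replace the target by the whole cube once fewer than $b_{k-1}/2$ target boxes remain. Since $v|J_k|\to0$, in either case at least $b_k=cb_{k-1}v|J_k|$ boxes become $k$-filled. The number of 4-filled boxes is thus at least
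$$cm\lambda\prod_{j=1}^4v|J_j|\ge c\lambda^3.$$

***Extra points.*** Suppose a 4-filled box contains a fifth point. It is then visited in order from five sets, obtained by inserting $\{1,\ldots,m\}$ into the list $J_1,\ldots,J_4$. For each of the five lists, apply the upper bound in Lemma 2 successively. At vertex $i$, target the boxes whose earlier required visits occurred by vertex $i-L$. Use the empty target if the previous bound has failed. The inserted set contributes a factor $vm\asymp1/\lambda$. Hence at most $C\lambda^2$ filled boxes contain a fifth point.

Each application fails with probability at most $Le^{-c\lambda^2}$. A union bound over $J_0,J$ completes the proof. ∎

### A.4 Rigidity

Let $R(x)$ be the Jacobian of $(D_e)_{e\in E}$, with the graph $E$ held fixed:
$$(R(x)u)_{ij}=2\langle x_{[i]}-x_{[j]},\,u_{[i]}-u_{[j]}\rangle.$$
For a set $S$ of times, let $V(S)$ be the set of vertices whose blocks meet $S$. Let $F_t$ be the set of edges with an endpoint in $V(t)$. A *run* outside a vertex set $Y$ is a maximal interval of vertices disjoint from $Y$.

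**Proposition 2.** *For each $n$, the following holds whp. Suppose that $|Y|\le\lambda^n$, that $E-Y$ is connected, and that every run outside $Y$ has length at least $\lambda^{4n+11}$. If $R(x)u$ vanishes on $E-Y$, then $u$ is constant on $\bigcup_{i\notin Y}[i]$.*

***Proof.*** Restrict $R$ to $E-Y$ and to the times covered by its vertices. Its rank is maximal at generic vectors. It therefore suffices to find one vector at which its kernel consists of constants.

***A geometric series.*** Set $x^0_t=2^t$ and $U_i=\sum_l2^lu_{i+l}$. Then
$$(R(x^0)u)_{ij}=2(2^i-2^j)(U_i-U_j).$$
By connectivity, the kernel is the direct sum of the constants and
$$\mathcal Z=\{u:U_i=0\text{ for all }i\notin Y\}.$$
For $u\in\mathcal Z$, the sequence $2^tu_t$ is $L$-periodic on the times covered by each run. Thus each run has a vector $p\in\mathbb R^L$ such that $u_{[i]}=2^{-i}p$ for its vertices divisible by $L$. This vector determines $u$ on those times. In particular, $\dim\mathcal Z\le L(|Y|+1)$.

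***Cycle constraints.*** For a four-cycle $\mathcal C=(i_1,\ldots,i_4)$, put the weight $1/(2^{i_a}-2^{i_{a+1}})$ on the edge $i_ai_{a+1}$, with cyclic indices. The resulting vector $\omega_{\mathcal C}$ satisfies $\omega_{\mathcal C}^\top R(x^0)=0$. For any $y$,
$$\omega_{\mathcal C}^\top R(y)u=2\sum_a\langle y_{[i_a]},d_a-d_{a-1}\rangle,\qquad d_a=\frac{u_{[i_a]}-u_{[i_{a+1}]}}{2^{i_a}-2^{i_{a+1}}}.$$
Suppose the four vertices are multiples of $L$, so their blocks are disjoint. If this expression vanishes for every $y$, then all $d_a$ agree. Hence $u_{[i]}=\alpha+2^id$ on the cycle, for some vectors $\alpha,d$.

Suppose also that $u\in\mathcal Z$ and that three of the vertices lie in one run. The quadratic $dz^2+\alpha z-p$ then has three roots, so $\alpha=d=0$. It follows that $u$ vanishes on the run of the fourth vertex.

***Choosing the cycles.*** We choose disjoint cycles one at a time, together with $y$ on their blocks. Suppose a nonzero $u\in\mathcal Z$ satisfies all constraints $\omega_{\mathcal C}^\top R(y)u=0$ chosen so far. Select a run on which $u\ne0$.

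Only $O(\lambda^n)$ vertices are within two edges of $Y$ or an earlier cycle. The selected run therefore contains an interval $J_0$ of length $\lambda^{3n+9}$ with no such vertex. The longest run $J$ has length at least $m\lambda^{-n-1}$. Lemma 5 supplies a new cycle in $E-Y$. By the previous step, we can choose $y$ on its blocks so that $u$ violates the new constraint. After at most $\dim\mathcal Z$ steps, no nonzero element of $\mathcal Z$ satisfies all constraints.

***Perturbation.*** Suppose that $R(x^0+\epsilon y)$ has a nonconstant kernel vector for a sequence of nonzero $\epsilon\to0$. Normalize these vectors modulo constants, and take a limit $u$. Modulo constants, $u$ is a nonzero element of $\mathcal Z$. Since $\omega_{\mathcal C}^\top R(x^0)=0$, it satisfies every chosen constraint. This is a contradiction. ∎

**Proposition 3.** *For each $k$, there are $n_0,n_1$ such that the following hold whp.*

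*(a) The kernel of $R(x)$ consists of constant vectors.*

*(b) Suppose $R(x)u$ has at most $k$ nonzero entries. After adding a constant to $u$, we have $V(\operatorname{supp}u)\subseteq\mathcal N_{n_1}(A_0)$ for some set $A_0$ of at most $k+2$ vertices.*

*(c) If vertex $t$ is $n_0$-regular and $R(x)u$ is supported in $F_t$, then $u$ is constant away from time $t$.*

***Proof.*** Part (a) is Proposition 2 with $Y=\varnothing$.

For (b), let $A_0$ consist of $1$, $m$, and one endpoint of each edge in the support. Start with the pattern on $A_0$ having no links. Given the current pattern, let $A$ be the union of the intervals spanned by its time classes. Let $Y=A^*$ be as in Lemma 4. If its runs are long enough for Proposition 2, that proposition proves (b).

Otherwise, a short run lies between vertices $v_1,v_2\in Y$. They have a time link of bounded level. For each $v_i\notin A$, choose a space-linked vertex in $A$. Attach that vertex to the pattern by a time link if it is new. Then attach $v_i$ by the space link. These operations preserve $N-a-b$.

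Now add the time link $v_1v_2$. A vertex $v_i\in A$ is an end of a spanned interval, so it already belongs to the pattern. If both lie in $A$, their time classes differ because the run between them avoids $A$. If one lies outside $A$, it is alone in its time class. In either case, $N-a-b$ increases by one.

Initially, this quantity is $-|A_0|$. The pattern has at most $|A_0|$ components, so Lemma 3(a) bounds the quantity by $(L-1)|A_0|$. The process therefore stops within $L(k+2)$ steps. All sizes and levels arising in the first $L(k+2)+1$ steps are bounded in advance, which justifies these uses of the earlier results.

For (c), begin with the single time class $V(t)$, and set $Y=V(t)^*$. Suppose two vertices of $Y$, not both in $V(t)$, bound a short run or are consecutive. The preceding step then gives a pattern of excess one. Regularity excludes this. It also excludes a short or empty initial or final run. Proposition 2 applies, and every time other than $t$ lies in a block of a vertex outside $Y$. ∎

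## Appendix B. Proof of the Reconstruction Theorem

Work on the events of Appendix A, and fix $x'$ with $\mathcal B(x')=\mathcal B(x)$. The rest of the argument is deterministic. For an edge $ij$, call the times $i+l$ and $j+l$ *partners*. Let $\mathbf e_t$ denote a coordinate vector.

***Step 1. Comparing Jacobians.*** Let $\mathbb K$ be the algebraic closure in $\mathbb C$ of $\mathbb Q(D_e(x):e\in E)$. By Proposition 3(a) and the Jacobian criterion, it has transcendence degree $w-1$. It therefore contains all differences of coordinates of $x$.

Suppose $y\in\mathbb C^w$ and each $D_e(x)$ equals $D_{e'}(y)$ for some vertex pair $e'$. Comparing transcendence degrees shows that $y$ is generic. It also shows that $\mathbb K$ is the algebraic closure of the field generated by the differences of $y$.

The derivations $\partial_s=\partial/\partial y_s$ therefore extend uniquely to $\mathbb K$. Define $u^s$, up to a constant, by $u^s_a-u^s_b=\partial_s(x_a-x_b)$. The chain rule gives
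$$(R(x)u^s)_e=\frac{\partial D_{e'}}{\partial y_s}(y).\tag{B1}$$
The $\partial_s$ span all derivations of $\mathbb K$, so the $u^s$ span $\mathbb C^w$ modulo constants. Each $D_{e'}$ is translation-invariant and homogeneous of degree two. By (B1) and Proposition 3(a),
$$\sum_su^s\quad\text{and}\quad\sum_sy_su^s-x\quad\text{are constant vectors.}\tag{B2}$$

Barcode endpoints are pairwise distances, so this applies to $y=x'$. Hence $x'$ is generic, and Lemma 1 makes $e\mapsto e'$ a bijection from $E$ to $E(x')$. From now on, $u^s$ and $\partial_s$ refer to $x'$.

Let $F'_s$ be the set of $e\in E$ for which $e'$ has an endpoint in $V(s)$. Then $|F'_s|\le L\kappa$, and $R(x)u^s$ is supported in $F'_s$. Normalize $u^s$ as in Proposition 3(b). Its support has size $\tilde O(1)$.

***Step 2. The local tree.*** Call two vertices *adjacent* if they are joined in $E$ or have overlapping blocks. Fix $s$, put $S=\operatorname{supp}u^s$, and let $t\in S$ with $t\le m$. Consider the vertices within two adjacency steps of $V(S)$. Let $W$ be the component of this set containing vertex $t$.

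The set $W$ is connected and is covered by boundedly many link neighbourhoods of bounded radius and level. Hence $W$ and all vertices adjacent to it lie in $\mathcal N_{n_2}(t)$, for a constant $n_2\ge\max\{n_0,20\}$.

Call a time $t$ *good* if vertex $t$ is $n_2'$-regular, with $n_2'$ from Lemma 3(c). All but $\tilde O(\mu)$ times are good. For good $t$, call the space classes of $\mathcal N_{n_2}(t)$ *clusters*. Its incidence graph is a tree. Endpoints of an edge lie in one cluster, and overlapping blocks lie in one time class.

***Step 3. No cancellation.*** We claim that, for good $t\in S$,
$$ij\in E,\quad i,j\in W,\quad u^s_{[i]}\ne u^s_{[j]}\quad\Longrightarrow\quad ij\in F'_s.\tag{B3}$$

Let $\mathbb K_0$ be the field of real elements of $\ker\partial_s$. Set $\theta=x'_s-x'_{s_0}$ for some $s_0\ne s$. Then $\theta$ is transcendental over $\mathbb K_0$, and $\mathbb K$ is an algebraic closure of $\mathbb K_0(\theta)$. Every $D_e(x)$ lies in $\mathbb K_0[\theta]$, and it lies in $\mathbb K_0$ if $e\notin F'_s$.

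Choose $a_0\notin S$, and set $\xi_a=x_a-x_{a_0}$. Then $u^s_a=\partial_s\xi_a$, and $\xi_a\in\mathbb K_0$ for $a\notin S$. We show that $\xi_a\in\mathbb K_0[\theta]$ for every time $a$ in a block of $W$.

*Rationality.* Let $y$ be the image of $\xi$ under an automorphism of $\mathbb K$ over $\mathbb K_0(\theta)$. Then $D_e(y)=D_e(x)$ for all $e\in E$, and $y=\xi$ outside $S$. By (B1) for this $y$, each column $R(y)\mathbf e_a$ lies in the image of $R(x)$. It is supported in $F_a$. For a time $a$ in a block of $W$, Proposition 3(c) therefore gives a scalar $c_a$ with
$$y_a-y_b=c_a(\xi_a-\xi_b)\quad\text{for every partner }b\text{ of }a.$$
Suppose $a=i+l\in S$ with $i\in W$. Follow an $E$-path from $i$ until it first has two consecutive vertices outside $V(S)$. The path stays in $W$. Along its $l$th coordinates, the scalars $c_a$ agree. They equal one at its end. Thus $y_a=\xi_a$. Since the automorphism was arbitrary, $\xi_a\in\mathbb K_0(\theta)$.

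*Absence of poles.* Suppose some of these rational functions have a pole at a finite point. Let $S_1$ be the set of the corresponding times. In any time class meeting $V(S_1)$, consider the first and last vertices of $V(S_1)$. They are distinct because $L\ge2$. Each has exactly one time in $S_1$. Call these vertices *extreme*.

Every $E$-neighbour $j$ of an extreme vertex $i$ belongs to $V(S_1)$. Otherwise, exactly one summand of the polynomial $D_{ij}$ would have a pole. We may thus move from $i$ to a neighbour $j$, then to an extreme vertex other than $j$ in the time class of $j$, and repeat. This gives an infinite non-backtracking walk in the finite incidence tree, which is impossible.

The $\xi_a$ are therefore polynomials with real coefficients. If $ij\notin F'_s$, the sum $\sum_l(\xi_{i+l}-\xi_{j+l})^2$ is constant in $\theta$. Each summand is then constant. Differentiating proves (B3).

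In particular, every cluster meeting $W\cap V(S)$ contains an edge of $F'_s$. To find one, follow an $E$-path until it leaves $V(S)$.

***Step 4. Counting supports.*** Let $t\in S$ be good, and suppose $r$ of its partners lie in $S$. By (B3), the other $|F_t|-r$ edges of $F_t$ belong to $F'_s$.

Each of the $r$ partners lies in $L-1$ further blocks. By the tree property, the clusters of these blocks are all distinct and differ from the clusters of $V(t)$. Each contributes an edge of $F'_s$. Hence
$$|F'_s|\ge|F_t|+(L-2)r.\tag{B4}$$

The matrix $(u^s_t)$ has rank at least $w-1$. A nonzero term in a minor assigns distinct times $t(s)\in\operatorname{supp}u^s$ to $w-1$ indices $s$. Call $s$ *tight* if $t(s)$ is good and $|F'_s|=|F_{t(s)}|$.

Each edge belongs to at most $2L$ sets $F'_s$. All but $\tilde O(\mu)$ edges have $2L$ distinct times, all good and all assigned. Therefore
$$\sum_s|F'_s|\le2L|E|,\qquad\sum_{s:\,t(s)\text{ good}}|F_{t(s)}|\ge2L|E|-\tilde O(\mu).$$
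Together with (B4), this shows that all but $\tilde O(\mu)$ indices are tight.

If $s$ is tight and $r=0$, then $F'_s=F_{t(s)}$. Proposition 3(c) gives
$$u^s=c_s\mathbf e_{t(s)},\qquad c_s\ne0.\tag{B5}$$
For $L\ge3$, tightness already forces $r=0$.

***Step 5. The case $L=2$.*** We show that $r=0$ if $s-1$, $s$, and $s+1$ are tight. Regard time $a$ as joining the clusters of vertices $a-1$ and $a$. Locally, this defines a forest on clusters. Call $a$ *thin* if both vertices are leaves of $E$. Two thin times cannot be partners, because $E$ is connected.

Let $s$ be tight and $t=t(s)$. The edges counted in Step 4 exhaust $F'_s$. Thus $W\cap V(S)$ meets only the $r+2$ clusters already joined by $t$ and its $r$ partners. By the forest property, these are the only times of $S$ in blocks of $W$.

Each of these partners is thin. Indeed, a second edge at either of its vertices would lead outside $V(S)$, since $E$ has no triangles. By (B3), this would give an uncounted edge of $F'_s$. Consequently, $F'_s$ is obtained from $F_t$ by the following replacement for each of the $r$ partners $a$: the edge joining $a$ to $t$ is replaced by the other edge of $F_a$.

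Suppose such a partner $a$ exists. Let $t$ join clusters $\mathcal C_1,\mathcal C_2$, and let $a$ join $\mathcal C_1,\mathcal C_3$. Write $F_a=\{e_0,e_3\}$, with $e_0$ in $\mathcal C_1$. Then $e_0\notin F'_s$ and $e_3\in F'_s$. Choose edges $e_1,e_2\in F'_s$ in $\mathcal C_1,\mathcal C_2$, respectively.

Each of $e'_1,e'_2,e'_3$ has an endpoint in $\{s-1,s\}$. Two share an endpoint. Hence two of $e_1,e_2,e_3$ lie in $F'_{\tilde s}$ for some $\tilde s\in\{s-1,s+1\}$.

Let $\tilde S$ consist of $t(\tilde s)$ and its replaced partners. It is connected in the forest, and it touches every cluster containing an edge of $F'_{\tilde s}$. It omits $t$, since $t$ is not thin and $t\ne t(\tilde s)$. The two edges must therefore be $e_1,e_3$, and $a\in\tilde S$.

It follows that $t(\tilde s)$ is $a$ or the partner of $a$ along $e_3$. In both cases, $e_0$ is the only edge of $F'_{\tilde s}$ in $\mathcal C_1$. This contradicts $e_1\ne e_0$. Thus (B5) holds for all but $\tilde O(\mu)$ indices, for every $L\ge2$.

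***Step 6. Recovering the values.*** Discard the supports of the exceptional vectors $u^s$. Their union has size $\tilde O(\mu)$. We obtain a set $G_0$ of $w-\tilde O(\mu)$ times and an injection $\sigma$ with the following property. For $t\in G_0$, the vector $u^{\sigma(t)}$ is a multiple of $\mathbf e_t$, and it is the only $u^s$ that is nonzero at $t$.

The first identity in (B2) shows that all these multiples equal one number $c\ne0$. The second gives
$$x_t=cx'_{\sigma(t)}+b\qquad(t\in G_0).$$
Call an edge $e=ij$ *matched* if its blocks are disjoint and contained in $G_0$. For such an edge,
$$D_{e'}(x')=c^2\sum_l\big(x'_{\sigma(i+l)}-x'_{\sigma(j+l)}\big)^2.\tag{B6}$$
By (B1), the left side involves each of these $2L$ variables, and hence no others. Two matched edges with disjoint times express $c^2$ as a rational function of two algebraically independent sets of differences. Thus $c^2\in\mathbb Q$, and (B6) is a polynomial identity. Comparing coefficients gives $c=\pm1$. It also shows that $\sigma$ preserves the partners of every matched edge.

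***Step 7. Recovering the blocks.*** Apart from $\tilde O(\mu)$ vertices, all times within any fixed adjacency distance are good and belong to $G_0$. We work at such vertices.

Suppose $i$ has two $E$-neighbours $j,k$, and let $t\in[i]$. Choose one edge at each of the other $L-1$ vertices of $V(t)$. By the tree property, edges at different vertices of $V(t)$ share fewer than $L$ times. Their images therefore share no endpoint.

All these images have an endpoint in $V(\sigma(t))$, which has at most $L$ elements. Hence $(ij)'$ and $(ik)'$ share an endpoint. Their common times are exactly $\sigma([i])$, so this set is a block. If $i$ is a leaf, apply the argument to its neighbour and take the other endpoint of the image edge.

Thus $\sigma([i])=[\pi(i)]$ for all but $\tilde O(\mu)$ vertices. Consecutive blocks share $L-1$ times, so $|\pi(i+1)-\pi(i)|=1$. Injectivity makes $\pi$ monotone on each interval where it is defined. Each interior time is the intersection of two blocks.

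Outside an exceptional vertex set $X$ of size $\tilde O(\mu)$, the restriction of $\sigma$ to $[i]$ therefore has the form $t\mapsto\pm t+\text{constant}$. Call this sign the *orientation* of $i$. Outside $X$, consecutive vertices have equal orientations. So do the endpoints of an edge, because $\sigma$ preserves partners.

***Step 8. One direction of time.*** Mark the $\tilde O(\mu)$ cells within distance $\tilde O(h)$ of the points of $X$. By Lemma 4(b), all points in an unmarked cell have one orientation. The marked cells have total volume $o(1)$. After reversing $x'$ if necessary, the positive unmarked cells form a set $U$ of volume at least $1/3$.

Let $n_-$ count the negative vertices. By (A1), the complement of $U$ has at most $Cn_-\lambda^{-2L}+\tilde O(\mu)$ cells. Divide the vertices into intervals of length $\lambda^2$. At least $n_-\lambda^{-2}-|X|-1$ of these intervals are entirely negative, and their points avoid $U$. Property (A2) gives
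$$n_-\lambda^{-2}-|X|-1\le Cn_-\lambda^{-2L}+\tilde O(\mu).$$
Since $L\ge2$, it follows that $n_-=\tilde O(\mu)$.

Let $G$ consist of the times $t$ for which vertex $t$ is positive. Then $|G|=w-\tilde O(\mu)$, and $\sigma(t+1)=\sigma(t)+1$ on $G$. Together with Step 6, this proves Theorem 1. ∎

## Appendix C. Information and Delay Bounds

**Lemma 6.** *Let $L\ge2$ and $\delta>0$. For all sufficiently large $w$, there are a finite grid and a set $\mathcal D$ of Betti vectors such that*
$$Q(B\in\mathcal D)\ge1-\delta,\qquad P(B\in\mathcal D)\le e^{-w(I_*-\delta)}.$$

***Proof.*** Let $r$ be a common order of the chains, and define
$$\Lambda_g(x)=\sum_{t=r+1}^w\log\frac{f_{gQ}(x_t\mid x_{t-r},\ldots,x_{t-1})}{f_P(x_t\mid x_{t-r},\ldots,x_{t-1})}.$$
Then $\mathbb E_Pe^{\Lambda_g}=1$. The relatively open set
$$O=\{x\in[0,1]^w:\max_g\Lambda_g(x)>w(I_*-\delta/2)\}$$
therefore has $P$-probability at most $4e^{-w(I_*-\delta/2)}$.

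Choose $\eta>0$ so that moving all arguments by at most $\eta$ changes each summand by at most $\delta/5$. Let $k=o(w)$ be as in Theorem 1. By that theorem and the ergodic theorem, the following hold with $Q$-probability tending to one:

- The conclusion of Theorem 1 holds for $x$.
- $\Lambda_g(gx)\ge w(I_*-\delta/5)$ for every $g$.
- Each of $[0,\eta]$ and $[1-\eta,1]$ contains more than $k$ observations.

Choose a compact set $\mathcal K$ of such windows with probability at least $1-\delta$.

Suppose $x'\in[0,1]^w$ has the same barcodes as some $x\in\mathcal K$. Then $x'$ is a $k$-rearrangement of some $gx+b$. The third property forces $|b|\le\eta$. Hence
$$\Lambda_g(x')\ge w(I_*-2\delta/5)-O(k),$$
and $x'\in O$ for large $w$.

Barcodes depend continuously on the cloud in the bottleneck metric (Chazal et al., 2014). The disjoint compact sets $\mathcal B(\mathcal K)$ and $\mathcal B([0,1]^w\setminus O)$ are thus a positive distance apart. Betti numbers on a grid determine the barcodes with endpoints rounded to that grid. For a sufficiently fine grid, no vector in $\mathcal D=B(\mathcal K)$ is attained outside $O$. ∎

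***Proof of Theorem 2.*** The feature $\Phi$ has the same law under every $gQ$, and it determines $B$. Data processing therefore gives
$$I_w^B\le I_w^\Phi\le wI_*+O(1).$$
This settles the case $I_*=0$. Otherwise, take $0<\delta<\min\{1,I_*\}$. Data processing applied to the event in Lemma 6 gives
$$I_w^B\ge(1-\delta)w(I_*-\delta)-\log2.$$
Divide by $w$, let $w\to\infty$, and then let $\delta\downarrow0$. ∎

***Proof of Theorem 3.*** For each chain, the conditional density of a window given its past is at most $C_0$ times its stationary density. The constant does not depend on $w$, because only the first $r$ factors differ.

Take $\mathcal D$ from Lemma 6, and set
$$\alpha=C_0e^{-w(I_*-\delta)},\qquad\varphi(B)=\log\frac{1+\alpha^{-1}\mathbf 1\{B\in\mathcal D\}}2.$$

***ARL bound.*** With no change, $\mathbb E[e^{\varphi(B_n)}\mid\text{past}]\le1$. Define $V_0=0$ and $V_n=(1+V_{n-1})e^{\varphi(B_n)}$. Then $V_n-n$ is a supermartingale, and $V_n\ge\mathcal A$ at the alarm. For $\tau=T_{\mathcal A}/w$, optional stopping gives
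$$\mathbb E_\infty(\tau\wedge n)\ge\mathcal A\,\mathbb P_\infty(\tau\le n).$$
Either $\tau$ is infinite with positive probability, or we may let $n\to\infty$. In both cases, $\mathbb E_\infty T_{\mathcal A}\ge\mathcal A$.

***Delay bound.*** By invariance, $B$ has the same stationary law under every $gQ$. Each complete post-change window therefore has conditional mean score at least
$$\Delta=(1-C_0\delta)\log(1/\alpha)-\log2.$$
For small $\delta$ and large $w$, we have $\Delta\ge wI_*/(1+\epsilon)$. The CUSUM statistic dominates the sum of these bounded scores. Optional stopping, with one extra window for the change itself, gives
$$\bar d_g(T_{\mathcal A})\le w+\frac{w(\log\mathcal A+\max\varphi)}{\Delta}.$$
This proves (1).

***Lower bound.*** Choose $g$ attaining $I_*$, and let $Z_t$ be the conditional log-likelihood ratio of $gQ$ to $P$. Theorem 1 of Lai (1998) gives the bound in (2) for $\bar d_g$, provided that, for every $\zeta>0$,
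$$\sup_\nu\operatorname{ess\,sup}\mathbb P_{\nu,g}\Big(\max_{j\le n}\sum_{t=\nu}^{\nu+j}Z_t\ge(1+\zeta)nI_*\ \Big|\ x_1,\ldots,x_{\nu-1}\Big)\to0.$$
The first $r$ summands are bounded. The remaining sum depends only on post-change observations. The ergodic theorem and the density comparison with $C_0$ therefore verify the condition. ∎

***Proof of Proposition 1.*** Let $\psi(z)=\sin(4\pi z)\mathbf 1\{z\le1/2\}$, and take the densities $f_P=1+\psi/2$ and $f_Q=1-\psi/2$. Then $f_Q(z)=f_P(1/2-z)$ on $[0,1/2]$, and the densities agree elsewhere.

***Betti information.*** Let $a$ and $b$ be the smallest and largest observations in $[0,1/2]$. Define $\Theta$ by replacing each observation $z$ in that interval by $a+b-z$. If there are none, leave the window unchanged.

Almost everywhere, $\Theta$ is a piecewise linear involution with integer matrices. It therefore preserves Lebesgue measure. It also preserves the multiset of spacings, which determines every Vietoris–Rips barcode of points on a line. Since $\log f_P$ is Lipschitz, data processing gives
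$$I_w^B\le\mathbb E_Q\sum_t\log\frac{f_Q(x_t)}{f_P((\Theta x)_t)}\le Cw\,\mathbb E_Q|a+b-\tfrac12|=O(1).$$
Here, the last integrand is zero when the interval contains no observation.

***Spectral information.*** The variances under $P$ and $Q$ differ by $1/(16\pi)$. The trace of the graph Laplacian at scale $\varepsilon$ is twice the number of pairs within distance $\varepsilon$. On a fixed fine grid, $\Phi$ therefore determines the sample variance to any prescribed accuracy. Hoeffding's inequality gives an event determined by $\Phi$ with $Q$-probability tending to one and $P$-probability at most $e^{-cw}$. Hence $\liminf I_w^\Phi/w>0$. ∎
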